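# Bounded Checking Decides Equivalence of Flat Higher-Order Programs with Finite Control and Bounded-Degree Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that contextual equivalence is decidable for a class of higher-order programs with local state in which the integers, the heap and the depth of re-entrant calls are all unbounded. Three conditions define the class. Unbounded integers are *data*: they are never tested, and they are combined by polynomials of bounded degree $\delta$. The heap is *flat*: a function given to the context mentions only global locations and those of the call that handed it out, and other calls may change only the data in the latter. *Control is finite*: once data are erased, the global store and the state of each single call have bounded size. Contexts and the order of types are unrestricted.

The proof rests on a cutoff for objects that share state. If two flat programs differ, they differ in an interaction where each call uses at most $6\delta^2+3\delta+3$ older objects of each class, and keeps at most that many new ones. With finite control, this yields a computable bound at which bounded checking proves equivalence.

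**Keywords:** Contextual equivalence · bounded model checking · cutoffs · operational game semantics · decidability.

## 1 Introduction

Two expressions are contextually equivalent when no surrounding program can tell them apart. With higher-order functions and local state, the surrounding program has a great deal of freedom. It can supply any integers, obtain any number of closures with private locations, and call these again from inside their own callbacks.

Koutavas, Lin and Tzevelekos [9] explore such interactions symbolically, up to a bound, in their tool Hobbit. To turn the search into a proof they give an up-to technique for each source of infinity: state invariants for the integers, separation for the heap, and re-entry for the stack. Each has a price. Invariants are written by the user, separated functions may share no location, and a skipped nested call must find and leave the store unchanged. Their later pushdown bisimulation [10] treats the stack exactly, and decides equivalence when the rest of each configuration is bounded. This leaves open whether a bounded search can be guaranteed to give a proof when all three infinities interact.

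In this paper we show that it can, for flat programs with finite control whose unbounded integers are untested data of bounded degree $\delta$ (Sec. 3). No invariant has to be supplied.

Our first result is a cutoff that we call *up to sharing* (Sec. 5). The closures and locations left by one call form an *object*, and objects that differ only in their data have the same *class*. Let
$$B=6\delta^2+3\delta+3 .$$
If two flat programs of degree $\delta$ are inequivalent, they are told apart by an interaction in which every call uses at most $B$ older objects of each class. Moreover, at each moment, at most $B$ objects of each class created inside the current call are ever used again. For affine arithmetic $B=12$. The bound is independent of the programs, which may use recursion, higher-order store and arbitrary tests on the integers that are not data.

Our second result adds the assumption of finite control (Sec. 6). It gives a computable bound on the length of a shortest distinguishing interaction, and hence decides equivalence. To our knowledge, no earlier decidability result for contextual equivalence allows unbounded integer arithmetic, an unbounded shared heap and unbounded well-bracketed re-entry together.

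*Related work.* Decision procedures from algorithmic game semantics assume finite integer types and usually restrict the types of programs [4,7]. Bunting and Murawski [2] remove the restriction on order, for finite data and contexts with continuations. SyTeCi [8] handles unbounded integers by reduction to Horn clauses, whose satisfiability is undecidable. Rot et al. [13] analyse recursive programs by assuming that the heap visible to a call is bounded, whereas we derive such a bound.

We borrow two ideas. Shortening a counterexample by a dimension argument is due to Schützenberger [14], and summarising procedures by spans of linear maps is due to Müller-Olm and Seidl [12]. The alternating sums in Lem. 16 are the *cogs* of Bojańczyk, Klin and Moerman [1]; related results on generation by vectors of small support appear in [3,6]. The automata of [1], and the polynomial automata of Ghosh and Lopez [5], have no stack. Our cutoff preserves the stack behaviour and the sequence of object creations of a given run.

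## 2 High-Level Intuitions

**Example 1.** The following expression opens accounts. Each account has a balance `b` and can lend an amount for the duration of a callback. A shared location `out` holds the total on loan.

```
M = ref out = 0 in fun m -> ref b = m in
      ( fun () -> (!b, !out),
        fun (n,f) -> b := !b - n; out := !out + n; f ();
                     b := !b + n; out := !out - n )
```

Let $N$ be the same expression with the lending function replaced by

```
        fun (n,f) -> let (x,y) = (!b, !out) in
                     b := x - n; out := y + n; f (); b := x; out := y
```

The two are equivalent, because every completed call restores the locations that existed before it. Separation does not apply, as all accounts share `out`. Nested calls cannot be skipped, as they start from a new store. An invariant would have to relate the store to values saved throughout the stack.

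In this example the sequence of calls and returns does not depend on *which* account the context addresses. We may therefore redirect calls between accounts. A single redirection will usually change the results, and may hide a difference between the programs. We use linear combinations of redirections instead.

**Example 2.** Suppose objects $o_1,\dots,o_n$ have fields $x_1,\dots,x_n$ and a method that adds the field to a global counter. Calling each object once adds $x_1+\dots+x_n$. This is the average of the effects of $n$ other runs, the $i$-th of which calls $o_i$ alone, $n$ times. If the final discrepancy between two programs is an affine function of the state and is non-zero for the first run, then it is non-zero for one of the others.

In general methods also overwrite fields, and calls are nested. What survives is that the effect of any run is a sum of terms that each involve at most $2\delta$ objects. We show that this is enough to write it as a linear combination of runs on $B$ objects.

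## 3 Language and Semantics

We use the language $\lambda^{\mathsf{imp}}$ of [9]. It is a simply typed call-by-value calculus with `unit`, `bool`, `int`, tuples and recursive functions. Locations are created by `ref l = v in e`, read by `!l` and written by `l := e`. They may hold functions but are not themselves values. We write `_bot_` for divergence. Closed expressions are *contextually equivalent*, written $M\equiv N$, if every context of type `unit` terminates with both or with neither.

A configuration of the labelled transition system (LTS) has a list $\Gamma$ of exported functions, a stack $K$ of continuations and a store. A *proponent* configuration also has a running expression, and an *opponent* configuration has none. Functions of the context appear as abstract names $\alpha$. Besides internal reductions there are the following moves.

- At $E[\alpha\,v]$, proponent *calls* $\alpha$ and pushes $E$. At a value $v$, it *returns*. In both cases the move shows $v$ without its function components, which are appended to $\Gamma$.
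- Opponent either *calls* some $\Gamma(i)$, which starts $\Gamma(i)\,w$, or *returns*, which pops $E$ and starts $E[w]$. Here $w$ is any value of the right type whose function components are fresh names.

We number names and exports in order of introduction, so proponent is deterministic. A trace is *complete* if it ends in an opponent configuration with empty stack.

**Theorem 3 ([11]; [9, App. B]).** *Closed expressions of the same type are contextually equivalent iff they have the same complete traces.*

**Data.** An *annotation of degree* $\delta\ge1$ refines `int` into types $\mathsf{int}_0,\dots,\mathsf{int}_\delta$. All operators are available on $\mathsf{int}_0$. The only other integer operators are:

- $+$ and $-$ on each $\mathsf{int}_k$;
- multiplication $\mathsf{int}_j*\mathsf{int}_k\to\mathsf{int}_{j+k}$, for $j+k\le\delta$;
- coercions $\mathsf{int}_j\to\mathsf{int}_k$ for $j\le k$, left implicit in examples.

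Equivalence always refers to the unannotated expressions, so contexts are unconstrained.

A *datum* is a value of type $\mathsf{int}_k$ with $k\ge1$, which has *weight* $k$, or an abstract name, which has weight 1. No reduction rule inspects a datum.

**Activations.** A *round* is an opponent move together with the reductions and the proponent move that follow it. The initial evaluation also counts as a round, and forms the *root activation*. Each opponent call starts a new *activation*, which resumes when one of its continuations is popped and finishes with a proponent return. Its *receiver* is the activation that exported the called entry of $\Gamma$.

A location is *global* if it is allocated by the root, or by a `ref` that the annotation marks as global. Any other location *belongs* to the activation that allocated it. The *record* of an activation consists of its exports, its part of the store, and its continuation or running expression, if any. The global part of the store forms the *global record*.

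The *template* of a record or move is obtained by replacing each occurrence of a datum by a typed hole. Locations are named by their role (global, own or receiver's) and by their order of allocation in that role.

**Definition 4 (Flatness).** An annotated expression is *flat* if the following hold.

1. In every reachable opponent configuration, the contents of global locations mention only global locations. The exports of an activation, and the contents of its locations, mention only global locations and its own.
2. No round changes the template of its receiver's record.

By (1) and induction on reductions, an activation only ever sees global locations, its own and its receiver's. The three roles therefore suffice.

**Definition 5 (Finite control).** An annotated expression has *finite control* if $\mathsf{int}_0$ does not occur in its type and the records of its reachable configurations have bounded size. Here a datum has size 1, and a constant $m$ of type $\mathsf{int}_0$ has size $|m|+1$.

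The number of records is not bounded. Both definitions are semantic, and they admit loops and higher-order store. They also follow from simple syntactic conditions.

Let $G$ range over tuples of base types, and $A$ over tuples of base types and types $G\to G'$. A *method type* has the form $A\to G$. A *constructor type* has the form $A\to O$, where $O$ is a tuple of base and method types.

**Proposition 6.** *Suppose $M$ has no marked `ref`, no recursion other than `_bot_`, no $\mathsf{int}_0$ in its type, and only locations of types `bool` and $\mathsf{int}_k$ with $k\ge1$. Then $M$ has finite control. It is also flat if either*

*(a) all its `ref`s form a prefix of $M$, at any type; or*

*(b) its type is a tuple of constructor types, and every `ref` under a function allocates an integer.*

The proof is in Appendix A. Both expressions of Ex. 1 satisfy (b) with $\delta=1$.

## 4 From the LTS to Object Machines

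We now discard the syntax and keep only templates and the polynomial updates of their holes. The *weighted degree* of a monomial is the sum of the weights of its variables, counted with multiplicity.

**Definition 7.** An *object machine of degree* $\delta$ has a set of *states* and a set of *classes*, each class being *pending* or *finished*. It has *global registers*, including a register $z$, and *object registers*, of which every object has its own copy. Each register has a weight in $\{1,\dots,\delta\}$.

A *rule* $(q,c,d,q',d',\theta)$ consists of states $q,q'$, classes $c,d'$, a pending class $d$ or $d=\mathsf{new}$, and a finite simultaneous assignment $\theta$ of integer polynomials. The assignment reads and writes the global registers and those of two objects, *self* and *receiver*. A register of weight $k$ is assigned a polynomial of weighted degree at most $k$.

A configuration consists of a state, a finite set of objects with classes, integer register values, and a stack of objects, each with its receiver. In state $q$ the rule above gives one of two kinds of step.

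- If $d=\mathsf{new}$, a *call step* chooses any existing object of class $c$ as receiver, and pushes a new object whose registers are zero.
- Otherwise, a *return step* requires the top object to have class $d$ and its receiver to have class $c$.

In both cases $\theta$ is then executed with the top object as self. The state becomes $q'$, self gets class $d'$, and self is popped if $d'$ is finished.

A *run* starts in a fixed state $q_0$ with an empty stack, one object $o_0$ of a fixed finished class, and all registers zero. If the stack becomes empty again, the run stops and is *complete*. Its *value* is the final content of $z$. A *witness* is a complete run of non-zero value.

**Lemma 8.** *Let $M,N$ be flat, of degree $\delta$ and of the same annotated type. There is a machine $\mathcal M(M,N)$ of degree $\delta$ that has a witness iff some complete trace of $M$ is not a complete trace of $N$.*

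*A witness with $m$ steps and stack depth $h$ yields such a trace with at most $m$ rounds, stack depth at most $h$, and all integer data supplied by opponent in $\{0,\dots,\delta\}$. If $M$ and $N$ have finite control, the machine is finite.*

Its objects are the activations, together with two auxiliary objects, and its classes are built from templates. The construction is in Appendix B.

## 5 Up to Sharing

In this section the machine may be infinite. The *lifetime* of an object $a$ is the interval of steps from its creation to its pop, inclusive.

**Definition 9.** Fix a complete run.

- $\mathrm{Imp}(a)$ is the set of objects older than $a$ that are receivers of call steps in the lifetime of $a$.
- If $a$ is on top of the stack after step $t$, then $\mathrm{Keep}(t)$ is the set of objects created after $a$, and by step $t$, that are receivers of call steps after $t$. After the last step it is empty.

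The run is *narrow* if each of these sets has at most $B=6\delta^2+3\delta+3$ objects of each class.

Classes are unambiguous here. Members of $\mathrm{Imp}(a)$ keep their class during the lifetime of $a$, and members of $\mathrm{Keep}(t)$ are finished.

**Theorem 10 (Cutoff).** *An object machine of degree $\delta$ that has a witness has a narrow witness with the same sequence of rules.*

The sequence of rules determines the objects, the stack and all classes at every moment. Only the choice of receivers is left open. The next lemma, proved in Appendix C, exploits this choice.

**Lemma 11 (Redirection).** *Let $U$ be an interval of steps in a witness, and $X$ a set of objects that exist and have the same class just before $U$. Suppose that*

*(i) every object created in $U$ is popped in $U$; and*

*(ii) no step in $U$ whose self was created before $U$ has its self or its receiver in $X$.*

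*Then the call steps in $U$ with receiver in $X$ can be given new receivers, all from one subset of $X$ of size at most $B$, so that the run remains a witness.*

*Proof of Thm. 10.* For each step $t$ in turn, list two numbers: $|\mathrm{Imp}(a)|$ if the step creates $a$ (otherwise 0), and then $|\mathrm{Keep}(t)|$. Among the witnesses with the given rules, take one whose list is lexicographically least. Suppose it is not narrow.

First let $\mathrm{Imp}(a)$ have more than $B$ objects of some class. Let $X$ consist of these and let $U$ be the lifetime of $a$. Lem. 11 applies and strictly shrinks $\mathrm{Imp}(a)$. The set of receivers used in $U$ only shrinks, so no earlier $\mathrm{Keep}$ set grows. The lifetime of an older object contains $U$ or is disjoint from it, so no earlier $\mathrm{Imp}$ set grows.

Now let $\mathrm{Keep}(t)$ have more than $B$ objects of some class. Let $X$ consist of these and let $U$ consist of all steps after $t$. The objects on the stack after step $t$, and their receivers, are older than every member of $X$. Hence Lem. 11 applies and strictly shrinks $\mathrm{Keep}(t)$. As before, no earlier $\mathrm{Keep}$ set grows. An object created by step $t$ is either finished by then or older than every member of $X$, so its $\mathrm{Imp}$ set is unchanged.

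Both cases contradict minimality. ∎

Flatness cannot be dropped from the cutoff, even in degree 1.

**Example 12.** Fix a constant $h$. Let `t` and `x` hold data in the following expression, and compare it with the variant whose second component always returns 0.

```
ref t = 1 in ref n = 0 in ref r = 0 in ref back = false in
( fun (f,g) -> ref x = 0 in
    (if !back then _bot_ else n := !n + 1);
    f (fun () -> if !back || !n <> h then _bot_
                 else fun () -> t := !x);
    back := true; x := !t; t := 0; g (); x := 0; r := !r + 1,
  fun () -> if !r = h then !t else 0 )
```

A distinguishing context must nest $h$ calls of the first component. As these unwind, the value 1 survives only if each call's own reader `fun () -> t := !x` is invoked during its `g ()`. All $h$ readers must be obtained inside the innermost call, which therefore uses $h-1$ older activations with the same template. The expression is not flat, since a reader mentions a location of its exporter's receiver.

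## 6 A Completeness Threshold

Narrow runs are built from pieces with bounded interfaces, so a dimension argument applies to them.

**Theorem 13 (Threshold).** *Let a machine of degree $\delta$ have at most $n$ states, $n$ classes, $n$ global registers and $n$ object registers. Put*
$$H=n^4\,(2Bn+1)\,(2Bn^2+2n+1)^{2\delta}.$$
*If the machine has a witness, it has one with stack depth at most $H$ and fewer than $2^H$ steps.*

The proof is in Appendix D. For a finite machine, the existence of a witness can thus be decided by enumerating runs.

**Theorem 14 (Decidability).** *There is an algorithm that, given flat expressions $M,N$ with finite control, of degree $\delta$ and of the same annotated type, decides whether $M\equiv N$.*

*It also computes a number $H$ with the following property. If $M\not\equiv N$, then one of the two has a complete trace that the other lacks, with fewer than $2^H$ rounds, stack depth at most $H$, and all integer inputs in $\{0,\dots,\delta\}$.*

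*Proof.* By Thm. 3, Lem. 8 and Thm. 13, it suffices to compute $\mathcal M(M,N)$ and $\mathcal M(N,M)$. Call the first three components $(q,c,d)$ of a rule its *situation*. Start from the rule for the first step, and let $\mathcal R$ be the set of rules found so far.

We can decide whether a situation $(q,c,d)$ arises after some run over $\mathcal R$. Delete the rules that pop the bottom object. Take a new state $q_*$ and a new finished class $d_*$. Add the rule $(q,c,d,q_*,d_*,z:=1)$, and rules that pop any object in state $q_*$ without changing the state or $z$. This finite machine has a witness iff the situation arises, so Thm. 13 applies.

For a situation that arises, Appendix B obtains its rules by executing one round symbolically, for each of finitely many templates of opponent moves. By finite control, each execution reaches a proponent move, gets stuck, or repeats itself up to data and renaming. In the last two cases the round never ends. So these rules are computable.

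Add them to $\mathcal R$, and repeat until no situation contributes a new rule. The process stops because the machine is finite. At that point no run of the machine can use a rule outside $\mathcal R$, since the first such rule would have been added. ∎

## 7 Comparison with Existing Results

The decidable class of [10] bounds the size of whole configurations, apart from the stack. This is essentially finite control with every location global and no integer data. Thm. 14 allows unboundedly many exports and locations, and unbounded values in them. It also combines with separation.

**Remark 15.** For a closed function value $M$, let $\mathrm{once}(M)$ be

```
ref u = false in fun x -> if !u then _bot_ else (u := true; M x)
```

Then $M\equiv N$ iff $\mathrm{once}(M)\equiv\mathrm{once}(N)$, which is the separation principle of [9]. Indeed, a trace of $M$ splits into threads, each consisting of one call of $M$ and the activations that descend from it through receivers. Threads share no locations. So a fully bracketed sequence is a complete trace of $M$ iff each of its threads is one, after renumbering and prefixing the initial return. The complete traces of $\mathrm{once}(M)$ are those of $M$ with at most one thread.

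In $\mathrm{once}(M)$ the locations of the single call can be marked global. In this way Thm. 14 covers the Bohr–Birkedal and Landin fixpoint examples of [9]. It covers their swap and well-bracketed state examples directly. It does not cover their sorting example, which compares unbounded integers.

The restriction on what an object may remember is substantial. For finitary ML with ground-store contexts, where objects may branch on their own mutable fields, equivalence at type $\mathsf{unit}\to(\mathsf{unit}\to\mathsf{unit})\to\mathsf{unit}$ is as hard as reachability in extended branching vector addition systems [4]. Prop. 6(b) includes this type, with unbounded fields in place of tested ones.

## 8 Conclusion

When objects in a flat heap interact through untested arithmetic of bounded degree, a constant number per class and per call exposes every inequivalence. With finite control, bounded checking is therefore a decision procedure.

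The threshold is large, and we have not implemented the procedure. Decidability for recursion-free affine programs that violate Def. 4(1) remains open, and Ex. 12 shows that it would need more than a constant cutoff. Programs with unbounded internal recursion are covered by Thm. 10 when flat, but not by Thm. 14.

## References

1. Bojańczyk, M., Klin, B., Moerman, J.: Orbit-finite-dimensional vector spaces and weighted register automata. LICS 2021. arXiv:2104.02438
2. Bunting, B., Murawski, A.S.: Contextual equivalence for state and control via nested data. LICS 2024
3. Church, T., Ellenberg, J.S., Farb, B.: FI-modules and stability for representations of symmetric groups. Duke Math. J. 164 (2015)
4. Cotton-Barratt, C., Murawski, A.S., Ong, C.-H.L.: ML and extended branching VASS. ESOP 2017
5. Ghosh, A., Lopez, A.: Computability of equivariant Gröbner bases. arXiv:2507.08990
6. Hofman, P., Różycki, J.: Linear equations for unordered data vectors in $[D]^k\to\mathbb Z^d$. Log. Methods Comput. Sci. 18 (2022)
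7. Hopkins, D., Murawski, A.S., Ong, C.-H.L.: Hector: an equivalence checker for a higher-order fragment of ML. CAV 2012
8. Jaber, G.: SyTeCi: automating contextual equivalence for higher-order programs with references. POPL 2020
9. Koutavas, V., Lin, Y.-Y., Tzevelekos, N.: From bounded checking to verification of equivalence via symbolic up-to techniques. TACAS 2022. Appendices in the arXiv version
10. Koutavas, V., Lin, Y.-Y., Tzevelekos, N.: Pushdown normal-form bisimulation: a nominal context-free approach to program equivalence. LICS 2024. arXiv:2311.01325
11. Laird, J.: A fully abstract trace semantics for general references. ICALP 2007
12. Müller-Olm, M., Seidl, H.: Precise interprocedural analysis through linear algebra. POPL 2004
13. Rot, J., Asăvoae, I.M., de Boer, F., et al.: Interacting via the heap in the presence of recursion. arXiv:1212.3879
14. Schützenberger, M.P.: On the definition of a family of automata. Information and Control 4 (1961)

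## A Proof of Prop. 6

*Flatness.* In case (a) every location is global, so both conditions hold.

In case (b) stored values mention no locations, and non-global locations hold data. This gives Def. 4(2) and the parts of Def. 4(1) about the store. The root, and any activation whose receiver is the root, sees only global locations and its own. Every other activation is a method call. It returns a value of some type $G$ and calls only names of types $G\to G'$, so it exports nothing.

*Finite control.* *Erase* an expression by identifying all data of the same type and all locations of the same type. On erased expressions let $e\Rightarrow e'$ hold in the following cases, where $w$ is any erased opponent value of the right type.

- $e$ reduces to $e'$. Here `_bot_` is stuck, the store is ignored, and a read returns any erased value of its type.
- $e=E[\alpha\,v]$ and $e'=E[w]$.
- $e$ is $E[\alpha\,v]$ or $v$, and $e'=g\,w$ for a function component $g$ of $v$.

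This relation is finitely branching. To see that it terminates, we translate into the simply typed call-by-value calculus with tuples, conditionals, first-order constants and a choice operator $\oplus$. That calculus terminates by the standard reducibility argument.

Define closed terms $\mathit{gen}_T:T$ and $\mathit{use}_T:T\to\mathsf{unit}$ for types without $\mathsf{int}_0$. At base types $\mathit{gen}$ chooses an erased value and $\mathit{use}$ discards its argument. At tuples they act componentwise. At function types,
$$\mathit{gen}_{T\to T'}=\lambda x.\,(\mathit{use}_T\,x;\ \mathit{gen}_{T'}),\qquad \mathit{use}_{T\to T'}=\lambda g.\,\big(()\oplus \mathit{use}_{T'}(g\ \mathit{gen}_T)\big).$$
Obtain $e^*$ from $e$ by replacing names by $\mathit{gen}$, reads by $(\lambda\_.\,\mathit{gen})()$, and writes and allocations by redexes that discard the stored value. If $e\Rightarrow e'$, then for every evaluation context $F$ the term $F[\mathit{use}\ e^*]$ reduces in at least one step to $F'[\mathit{use}\ e'^*]$ for some evaluation context $F'$. In the second case, every function in $v$ is discarded. In the third, $g$ is chosen and applied.

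So $\Rightarrow$ terminates. By König's lemma, the sequences from $M$ have bounded length and contain finitely many expressions. By induction along receivers, the successive expressions of any activation lie on one such sequence, until it reaches `_bot_`. Each activation therefore has expressions of bounded size, and makes boundedly many allocations and exports. Stored values have size 1, and only the root allocates global locations. Hence all records are bounded. ∎

## B Proof of Lem. 8

*Rounds.* By flatness, a round involves only the global record, the activation's own record and its receiver's. Identify a called function by its position among the receiver's exports. No reduction inspects a datum. Hence the templates of these three records and of the opponent move determine whether the round ends, the template of the proponent move, and the new templates. The receiver's template does not change.

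Execute the round with a variable in each hole. Every resulting datum is then an integer polynomial that depends only on those templates. By the typing of the operators, its weighted degree is at most its weight. Names are only copied, and we identify each with its serial number.

*The machine.* Apart from auxiliary states for the start and the end, a state has one of two modes. In mode *both* it holds the global templates of $M$ and $N$. In mode *solo* it holds only that of $M$.

Similarly, a non-auxiliary class is a pair of record templates or a single one for $M$. It is pending if it contains a continuation. For each program, the $i$-th hole of weight $k$ in a template is kept in a dedicated register of weight $k$. The register $z$ has weight $\delta$.

The first step pushes an auxiliary *client* object. The second is a call step with the client as receiver, which performs the root round in mode both. After that, opponent calls are call steps and opponent returns are return steps. In mode both, a round gives the following rules.

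1. If the round of $M$ does not end, there is no rule.
2. Otherwise, if the round of $N$ does not end, or the two proponent moves have different templates, there is one rule. It performs the update of $M$, sets $z:=1$ and enters mode solo.
3. Otherwise, one rule performs both updates and stays in mode both. In addition, for each hole of the proponent move, one rule performs the update of $M$, sets $z$ to the difference of the two data in that hole, and enters mode solo.

In mode solo, rules perform the rounds of $M$ and leave $z$ unchanged. In this mode only, the client may be popped.

For the moment, let the data in opponent moves be fresh indeterminates. By induction on its length, a run corresponds to a sequence of opponent moves played against $M$, and against $N$ until the mode changes. Objects correspond to activations, the stack above the client to $K$, and registers to the data in the holes. Conversely, every sequence of opponent moves that $M$ answers arises from a run.

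We keep the rules of exactly those situations that runs reach. Finally, we instantiate the indeterminates of each rule in all possible ways from $\{0,\dots,\delta\}$. Under finite control there are finitely many templates of records and of opponent moves, so the machine is finite.

*Correctness.* Suppose a complete trace of $M$ is not one of $N$. When $N$ is given the same opponent moves, there is a first round in which it fails to make the same proponent move. Take the run that changes mode on this discrepancy and then completes the trace. Its value is a polynomial $p$ of degree at most $\delta$ in the indeterminates, and $p$ is non-zero at the inputs of the trace. A non-zero polynomial of degree at most $\delta$ cannot vanish on a whole grid $\{0,\dots,\delta\}^m$. So the machine has a witness.

Conversely, take a witness. Its polynomial $p$ is the constant 1, a polynomial in the integer inputs, or the difference of two distinct name indeterminates. It therefore stays non-zero if we keep the integer inputs and give the names their distinct serial numbers. This yields a complete trace of $M$ with the stated bounds. In the round where the mode changes, $N$ fails to answer as $M$ does. By determinism, it is not a trace of $N$. ∎

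## C Proof of Lem. 11

We may assume $|X|>B$. Put $k=2\delta$ and $r=k(k+1)/2$, so that $B=3r+3$.

Let $J$ be the set of call steps in $U$ with receiver in $X$. By (ii), the members of $X$ keep their common class throughout $U$. Hence every map $\pi:J\to X$ gives a complete run with the same rules. By (i), it differs from the original run only inside $U$.

### C.1 Steps as operators

Take a variable for each global register and for each register of each object, keeping only $z$ and the finitely many register names used by the rules of the run. An object's registers are zero and untouched until its creation, so we may regard them as present from the start.

Let $P$ be the $\mathbb Q$-vector space of polynomials of weighted degree at most $\delta$. A step acts on $P$ linearly, by substitution. The value of a run with steps $\theta_1,\dots,\theta_m$ is $(\theta_1\cdots\theta_m z)(0)$. It is thus a linear function of the product $\Theta_U(\pi)$ of the steps in $U$.

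Write $w(\mu)$ for the weighted degree of $x^\mu$. Let $\mathcal A$ be the span of the following operators on $P$:
$$x^\nu\partial^\mu\qquad\text{with } w(\nu)\le w(\mu)\le\delta .$$
They form a basis of $\mathcal A$. Indeed, if $\mu$ is minimal with $p_\mu\neq0$ in a sum $\sum p_\mu\partial^\mu$, then the sum maps $x^\mu$ to $\mu!\,p_\mu\ne0$.

The *support* of a basis element is the set of objects in $X$ whose registers occur in it. It has at most $k$ members. The support of $m\in\mathcal A$ is the union of the supports of the basis elements that occur in $m$. We use three facts.

- By Taylor's formula, a step equals $\sum_\mu(\theta x-x)^\mu\partial^\mu/\mu!$. So it lies in $\mathcal A$, and the support of a step in $U$ contains at most its receiver.
- By the Leibniz rule, $\mathcal A$ is closed under products and $\operatorname{supp}(mm')\subseteq\operatorname{supp}m\cup\operatorname{supp}m'$. Terms with $w(\mu)>\delta$ vanish on $P$.
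- Permutations of $X$ act on $\mathcal A$ by renaming. They preserve products and permute the basis. A permutation that fixes $\operatorname{supp}m$ pointwise fixes $m$.

**Lemma 16 (Splitting).** *Let $m\in\mathcal A$, $C\subseteq X$ and $S=\operatorname{supp}m\setminus C$. Let $F\subseteq X\setminus(S\cup C)$ have $r$ members. Then $m$ is a sum of operators that each have at most $r+1$ support objects outside $C$, and are each a linear combination of images of $m$ under permutations of $S\cup F$.*

*Proof.* Partition $F$ into $F_1,\dots,F_k$ with $|F_j|=j$. We construct linear combinations $m_k=m,m_{k-1},\dots,m_0$ of images of $m$. Every basis element in $m_j$ will have its support within $C\cup S\cup F_{j+1}\cup\dots\cup F_k$, with at most $j$ members in $S$.

Given $m_j$ with $j\ge1$, write $F_j=\{b_1,\dots,b_j\}$. For each $j$-element subset $T=\{a_1,\dots,a_j\}$ of $S$, put
$$h_T=\prod_{i=1}^{j}\big(1-(a_i\ b_i)\big)\,m_j .$$
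The transpositions commute, and no $b_i$ is in the support of $m_j$. So the product kills every basis element whose support misses some $a_i$. Only the part $m_{j,T}$ of $m_j$ whose supports meet $S$ in exactly $T$ contributes.

It follows that the support of $h_T$ outside $C$ lies in $T\cup F_j\cup\dots\cup F_k$. This set has $j+r-j(j-1)/2\le r+1$ members. Also, every basis element in $h_T-m_{j,T}$ has fewer than $j$ support objects in $S$. We may therefore take $m_{j-1}=m_j-\sum_T h_T$.

The support of $m_0$ lies in $C\cup F$, and $m$ is the sum of $m_0$ and all the $h_T$. ∎

### C.2 Local families

Let $C\subseteq X$ have at most one member. Call $Y$ *admissible* if $C\subseteq Y\subseteq X$ and $|Y|\ge B$. A *family over* $C$ assigns to each admissible $Y$ a subspace $W(Y)\subseteq\mathcal A$ of operators supported in $Y$. We require $W$ to be monotone, and $\sigma W(Y)=W(\sigma Y)$ for all permutations $\sigma$ of $X\setminus C$.

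A *generator* is an operator that has at most $r+1$ support objects outside $C$ and lies in some $W(Y_0)$ with $|Y_0|=B$. The family is *local* if every $W(Y)$ is spanned by generators. Two observations will be used repeatedly.

**(T)** A generator $h$ lies in $W(Y)$ for every admissible $Y\supseteq\operatorname{supp}h$. To see this, apply a permutation that fixes $C\cup\operatorname{supp}h$ pointwise and maps $Y_0$ into $Y$.

**(S)** Suppose $m\in W(Y_0)$, where $|Y_0|=B$, has at most $2r+2$ support objects outside $C$. Then $m$ is a sum of generators in $W(Y_0)$. Indeed, $Y_0$ has at least $B-1-(2r+2)=r$ members outside $C\cup\operatorname{supp}m$, so Lem. 16 applies with $F\subseteq Y_0$.

The following constructions give local families.

1. *A single operator.* If $\operatorname{supp}\theta\subseteq C$, the constant family $\mathbb Q\theta$ is local over $C$.

2. *Products.* If $W$ and $W'$ are local over $C$, so is $Y\mapsto\operatorname{span}\,W(Y)W'(Y)$. This space is spanned by products $hh'$ of generators supported in $Y$. Choose an admissible $Y_0\subseteq Y$ of size $B$ that contains both supports. By (T), $hh'\in W(Y_0)W'(Y_0)$. Now apply (S).

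3. *Fixing an object.* A local family over $\emptyset$, restricted to sets containing $o$, is local over $\{o\}$. By (T), each generator lies in $W(Y_0)$ for a set $Y_0$ of size $B$ that contains $o$.

4. *Summing over an object.* Let $W_o$ be local over $\{o\}$ for each $o\in X$, with $\sigma W_o(Y)=W_{\sigma o}(\sigma Y)$ for all permutations $\sigma$ of $X$. Then $W(Y)=\sum_{o\in Y}W_o(Y)$ is local over $\emptyset$. A generator of $W_o$ supported in $Y$ has at most $r+2$ support objects. By (T) it lies in $W_o(Y_0)\subseteq W(Y_0)$ for some $Y_0\subseteq Y$ of size $B$. Now apply (S).

### C.3 Induction over lifetimes

Let $V$ be either $U$ or the lifetime of an object created in $U$. Put
$$W_V(Y)=\operatorname{span}\{\Theta_V(\pi)\mid \pi:J\cap V\to Y\}.$$
This is a family over $\emptyset$, since $\sigma\Theta_V(\pi)=\Theta_V(\sigma\circ\pi)$. We show that it is local, first for lifetimes, by induction on their length.

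The lifetime of $a$ is a concatenation of steps of $a$ and shorter lifetimes. The receivers in these shorter lifetimes are chosen independently of one another and of the receiver of $a$.

If the call step of $a$ is not in $J$, its steps have empty support, and $W_V$ is local by (1) and (2). If it is in $J$, first fix its receiver to be $o$. The resulting family is local over $\{o\}$ by (1), (2) and (3). Then $W_V$ is local by (4).

By (i), $U$ is a concatenation of lifetimes and steps of older objects. By (ii), those steps have empty support. Hence $W_U$ is local by (1) and (2).

The original operator $\Theta_U$ lies in $W_U(X)$, so it is a linear combination of generators. Each generator is a linear combination of operators $\Theta_U(\pi)$ with $|\pi(J)|\le B$. The value of the run is linear in $\Theta_U$ and is non-zero. It is therefore non-zero for one of these $\pi$. ∎

## D Proof of Thm. 13

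*Fragments.* A *fragment* consists of a start state, a set $I$ of *imported* objects with classes, a sequence of steps, and a set $R$ of *retained* objects. The steps must be executable from an empty stack when only $I$ exists. The first step creates the *principal* object $a$. This object stays on the stack until the end, when it is either on top or has just been popped. In the latter case the fragment is *finished*. The members of $R$ are objects created after $a$.

We require $I$ and $R$ to have at most $B$ objects of each class, and write $\#I$ and $\#R$ for their vectors of class counts. Their objects are numbered within each class, with the receiver of $a$ first in its class. The *signature* of the fragment consists of its start and end states, the class of the receiver of $a$, the final class of $a$, and the vectors $\#I$ and $\#R$.

The *effect* of a fragment is a linear map. It takes a polynomial of weighted degree at most $\delta$ in the global registers and those of $I\cup\{a\}\cup R$. It returns the final value of that polynomial in terms of the initial global registers and those of $I$. At most $v=n(2Bn+2)$ variables are involved. So the effects of fragments with a common signature lie in one space of dimension at most $(v+1)^{2\delta}$.

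*Parse trees.* A *parse tree* builds a fragment by three constructions.

1. A single call step is a fragment, with $R=\emptyset$.
2. An unfinished fragment may be extended by a return step of its principal object, keeping $I$ and $R$.
3. An unfinished fragment with objects $(I,a,R)$ may be followed by a finished fragment with objects $(I',a',R')$. States and classes must match, and $I'\subseteq I\cup\{a\}\cup R$. The result has objects $(I,a,R'')$, where $R''\subseteq R\cup\{a'\}\cup R'$. We require $\#I'\ge\#I$, $\#R''\ge\#R$ and $\#R''\ge\#R'$.

The effect of the result is linear in the effect of each constituent. In (3), the second effect is extended to the additional variables by acting only on the factor of each monomial that lies in its own variables. This extension is linear in that effect.

Whether a construction applies depends only on signatures and on how the numbered objects are identified. So a subtree may be replaced by any tree with the same signature. The effect at the root is then a linear function of the effect of the inserted tree.

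*A narrow witness has a parse tree.* Decompose each lifetime into its own steps and the nested lifetimes. Choose the retained sets in order of time, maintaining $R\supseteq\mathrm{Keep}(t)$.

Suppose a nested object $a'$ is created just after step $t$ and popped at step $t'$. Then $\mathrm{Keep}(t')\subseteq R\cup\{a'\}\cup R'$. Let $R''$ be a maximal subset of the right-hand side that contains $\mathrm{Keep}(t')$ and has at most $B$ objects of each class.

Next choose the imported sets from the outside in, starting with $\{o_0\}$ and maintaining $I\supseteq\mathrm{Imp}(a)$. We have
$$\mathrm{Imp}(a')\subseteq\mathrm{Imp}(a)\cup\{a\}\cup\mathrm{Keep}(t)\subseteq I\cup\{a\}\cup R .$$
Let $I'$ be a maximal subset of the right-hand side that contains $\mathrm{Imp}(a')$ and has at most $B$ objects of each class. Narrowness makes both choices possible, and maximality gives the inequalities in (3).

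*Shortening.* By Thm. 10, some witness has a parse tree. Take a parse tree of a witness with the fewest nodes. Down any branch, $\#I$ never decreases and $\#R$ never increases. The pair therefore takes at most $2Bn+1$ values, and at most $n^4(2Bn+1)$ signatures occur on the branch.

Suppose a branch has more than $H$ nodes. Then more than $(v+1)^{2\delta}$ of them share a signature. The effect of one of these is a linear combination of the effects of those below it. By linearity, replacing its subtree by one of theirs leaves the value non-zero. This gives a smaller parse tree of a witness, a contradiction.

Every branch thus has at most $H$ nodes. Each further level of the stack uses construction (3), so the stack depth is at most $H$. The tree is binary and each node adds at most one step, so there are fewer than $2^H$ steps. ∎
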